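# The Price of Unequal Follow-up in Divide-and-Conquer Survival Analysis: Minimax Variance Ratios for One-Round Summaries

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Accelerated failure time model; Divide-and-conquer; Heterogeneous censoring; Kaplan–Meier integral; Local minimax risk.

*MSC 2010:* Primary 62N02; secondary 62C20

*Abstract:* Suppose that $n$ subjects are held in equal blocks that share a failure distribution but have different, unknown and independent censoring distributions. At least a fraction $1/\Gamma$ of all subjects can be followed to a horizon $\tau$. Each block sends, once, $L$ asymptotically linear statistics and a label from a finite set. We study the local minimax ratio of the resulting risk to the variance of the pooled Kaplan–Meier estimator, when the number and size of the blocks grow faster than $\log n$. For the survival probability at $\tau$, the ratio is exactly $\Gamma^{1/L}$ if the statistics are fixed in advance. If each block may choose them at random, it lies between $(\log\Gamma)/L$ and $1+(\log\Gamma)/L$. We find its exact limit when $\Gamma\to\infty$ with $L$ proportional to $\log\Gamma$. Analogous bounds, matching up to about a factor of two in $L$, hold for bounded Kaplan–Meier integrals. The optimal procedures are tuned to a planning distribution and remain root-$n$ consistent when it is wrong. They give an oracle adaptive LASSO estimator for the accelerated failure time model with bounded covariates and top-coded failure times.

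## 1. INTRODUCTION

Divide-and-conquer (DAC) methods replace an analysis of pooled records by a combination of short summaries, one from each block of data. For smooth models and identically distributed blocks, averaging local estimates loses nothing to first order if the blocks are large enough (Zhang et al., 2013; Chen & Xie, 2014). Su et al. (2023) carried this approach over to the accelerated failure time (AFT) model. They average the Kaplan–Meier weighted least squares fits of Stute (1993, 1996) and then apply one adaptive LASSO step.

Their theory concerns a random partition of one sample. In their application, however, the blocks are the recruitment waves of a longevity survey, and cohorts recruited years apart cannot be expected to have the same follow-up. The same is true of hospitals and registries. A block whose follow-up stops early does not identify the target, so averaging is inconsistent in general. Such a block still carries information about early times, and the pooled Kaplan–Meier estimator uses it. How much of that information can be recovered from short summaries, when no block knows how long the others were followed?

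We answer this question for equal blocks with a common failure distribution and censoring independent of failure times and covariates. Let at least a fraction $1/\Gamma$ of the subjects have potential follow-up reaching $\tau$. Let each block send $L$ asymptotically linear statistics and a finite label. For the survival probability at $\tau$, the local minimax variance ratio relative to pooling behaves as follows.

1. With statistics fixed in advance, it equals $\Gamma^{1/L}$. A life table on a geometric grid is optimal among all such summaries (Theorem 1).
2. With statistics chosen at random by each of many blocks, it lies between $(\log\Gamma)/L$ and $1+(\log\Gamma)/L$ (Theorem 2). Randomization thus reduces a power of $\Gamma$ to its logarithm.
3. When $\Gamma\to\infty$ and $L/\log\Gamma\to q$, the best randomized efficiency converges to an explicit function of $q$, which equals $q$ for $q\le 1/4$ (Theorem 3).

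The difficulty lies with the blocks that have long follow-up. If the other blocks stop at time $t$, the centre needs the part of the long blocks' data that comes after $t$. A fixed summary can separate that part at only a few values of $t$. Random summaries allow the long blocks, taken together, to prepare for every $t$.

Several lines of work are related. Lin & Zeng (2010) compared summary statistics with individual data in meta-analysis, and found no loss when nuisance parameters are study-specific. Here the whole hazard function is shared. Combescure et al. (2014) pooled conditional survival probabilities on a common grid. Our fixed procedure has this form, and what is new about it is the grid and its optimality. Hanada (2026) combines curves reported at different time points. Risk et al. (2025) pass a spline approximation from site to site, Wang et al. (2026) treat hazard differences across heterogeneous sites, and Hung & Yu (2025) obtain minimax rates under differential privacy. To our knowledge, the minimax loss caused by unequal follow-up has not been determined before.

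Our lower bounds combine the van Trees inequality with a bound on the trace of the information in a message, following Barnes et al. (2020). A gap between a power for deterministic rules and a logarithm for randomized rules also occurs in online search (El-Yaniv et al., 2001). Theorem 3 uses the outer functions of classical prediction theory (Grenander & Szegő, 1958).

Section 2 describes the model and the procedures, and Section 3 states the minimax results. Section 4 treats the AFT model, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. METHODS

### 2.1. The model and the pooled benchmark

Let $T\in(0,\tau]$ be a failure time, on any increasing scale, top-coded at $\tau$. Let $X$ be a covariate vector and $C$ a censoring time. The data used are $Y=\min(T,C)$, $\delta=I(T\le C)$ and $\delta X$, as in Kaplan–Meier weighting. There are $K$ blocks of $m$ subjects, and $n=Km$. The target is
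$$\theta=E\varphi(T,X).$$
The *survival probability* is the case $\varphi=I(T=\tau)$. Restricted means and regression moments are other examples. We assume the following throughout.

(A1) Subjects are independent, and $(T,X)$ has the same law $F$ in all blocks. The law of $T$ has no atom in $(0,\tau)$, and $s=\Pr(T=\tau)>0$.

(A2) In block $k$, $C$ is independent of $(T,X)$ and has an arbitrary law $G_k$ on $[0,\infty]$. With $\bar G_k(t)=G_k[t,\infty]$ and $\bar G=K^{-1}\sum_k\bar G_k$, we have $\bar G(\tau)\ge1/\Gamma$ for a fixed $\Gamma>1$.

(A3) The function $\varphi$ is bounded.

(A4) $K/\log n\to\infty$ and $m/\log n\to\infty$.

For $t<\tau$ put $S(t)=\Pr(T>t)$ and $\mu(t)=E(\varphi\mid T>t)$, and put $\mu(\tau)=E(\varphi\mid T=\tau)$. Define a measure on $(0,\tau]$ by
$$\nu_F(B)=E\big[\{\varphi(T,X)-\mu(T)\}^2I(T\in B)\big].$$
The pooled Kaplan–Meier integral has asymptotic variance $V/n$, where
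$$V=V(F,\bar G)=\int_{(0,\tau]}\frac{\nu_F(dt)}{\bar G(t)}.$$
See Stute (1996) and Akritas (2000) for identically distributed subjects. The same counting process calculation applies to the pooled risk set under (A2).

Fix a *planning law* $F_0$ satisfying (A1). Write $S_0$, $\mu_0$ and $\nu$ for its versions of $S$, $\mu$ and $\nu_F$, and assume $\nu(0,\tau)>0$. Set
$$g(t)=\nu(0,t]+\Gamma\,\nu(t,\tau],\qquad \ell=\log\frac{g(0)}{g(\tau-)}.$$
Thus $g(t)$ is the value of $V$ when a fraction $1-1/\Gamma$ of the subjects is censored at $t$ and the rest are uncensored. We have $0<\ell\le\log\Gamma$. Equality holds when $\nu\{\tau\}=0$, and in particular for the survival probability.

### 2.2. One-round protocols

In an *$L$-number protocol*, every block applies the same rule. It uses $m_0=o(m)$ pilot records and private random numbers to choose a label from a finite set that does not depend on $n$. It sends the label and a vector $\mathbf t\in\mathbb R^L$ computed from the label and the remaining records. The centre applies an arbitrary estimator to the messages.

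Two conditions give meaning to the count $L$.

* For each label, $\mathbf t$ is asymptotically linear in an uncensored block with law $F_0$. That is, for some constants $\mathbf t_m^0$ and some centred, square-integrable influence function $\psi$,
$$\sqrt m(\mathbf t-\mathbf t_m^0)=m^{-1/2}\sum_i\psi(T_i,X_i)+o_P(1).$$
* Each coordinate of $\mathbf t$ is received with an independent $N(0,1/m)$ error. A rule may rescale $\mathbf t$ by any constant, so this only prevents it from hiding data in remote decimal places.

No regularity is required in censored blocks. A protocol is *fixed* if all labels that occur in an uncensored block have the same influence function. In a *$B$-bit protocol*, each block instead sends only the value of a common, possibly randomized, function of its data with at most $2^B$ values.

Let $\mathcal N_\varepsilon$ be the set of laws with $|dF/dF_0-1|\le\varepsilon$. The *variance ratio* of a protocol is
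$$r=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal N_\varepsilon}\ \sup_{G_1,\dots,G_K}\ \frac{nE(\hat\theta-\theta)^2}{V(F,\bar G)},$$
where the last supremum is over all configurations satisfying (A2). Let $\mathcal R_{\rm fix}(L)$ be the infimum of $r$ over fixed $L$-number protocols, and $\mathcal R_{\rm ran}(L)$ the infimum over all $L$-number protocols.

### 2.3. The DAC procedure

Choose $0=t_0<\dots<t_J=\tau$ and put $I_j=(t_{j-1},t_j]\cap(0,\tau)$. Suppose $\nu_j=\nu(I_j)>0$, and let $a=(\nu_1^{1/2},\dots,\nu_J^{1/2})^\top$. Define
$$\xi_j=E\{\varphi I(T\in I_j)\mid T>t_{j-1}\},\qquad \pi_j=\Pr(T\notin I_j\mid T>t_{j-1}),\qquad \xi_*=\mu(\tau).$$
Then
$$\theta=\sum_{j=1}^J\xi_j\prod_{i<j}\pi_i+\xi_*\prod_{i\le J}\pi_i.\tag{1}$$
We replace $\xi_j$ by the equivalent parameter
$$z_j=S_0(t_{j-1})\{\xi_j+\mu_0(t_j)\pi_j\}/a_j .$$
A block estimates $\xi_j$ and $\pi_j$ by the Kaplan–Meier method restarted at $t_{j-1}$. It estimates $\xi_*$ by the mean of $\varphi$ over its observations with $Y=\tau$ and $\delta=1$. Empty averages are set to zero.

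A *design* consists of the cut points and vectors $f_1,f_2,\ldots\in\mathbb R^J$ such that $f_\sigma(j)=0$ for $j>\sigma$ and
$$A=\sum_\sigma f_\sigma f_\sigma^\top\ \text{ is nonsingular},\qquad A\preceq I,\qquad \operatorname{tr}A\le L.\tag{2}$$
For $\sigma>J$ we set $t_\sigma=\tau$. Fix $0<\eta<1/(4\Gamma)$ and $m_0=\lceil(m\log n)^{1/2}\rceil$.

**Algorithm 1.**

*Step 1.* Block $k$ computes the Kaplan–Meier estimate $\tilde G_k(t)$ of $\bar G_k(t)$ from its pilot records. It sets
$$\omega_{k\sigma}=\eta\max\{\lfloor\tilde G_k(t_\sigma)/\eta\rfloor-1,\,0\},\qquad \Omega_k=\operatorname{diag}(\omega_{k1},\dots,\omega_{kJ}),$$
$$B_k=\sum_\sigma\omega_{k\sigma}f_\sigma f_\sigma^\top,\qquad Q_k=\Omega_k^{-1/2}B_k\Omega_k^{-1/2},$$
inverting only the positive entries of $\Omega_k$.

*Step 2.* It selects at most $L$ orthonormal eigenvectors of $Q_k$, with inclusion probabilities equal to their eigenvalues. Let $\Pi_k$ be the projection onto their span. The label records $\Omega_k$ and the selection.

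*Step 3.* From its other records it computes $\hat z_k$, $\hat\pi_k$ and $\hat\xi_{k*}$. It sends $\omega_{kJ}^{1/2}\hat\xi_{k*}$ and the coordinates of $\Omega_k^{1/2}\hat z_k$ and $\Omega_k^{1/2}\hat\pi_k$ along the selected eigenvectors, all multiplied by $1/\eta$.

*Step 4.* With $H_k=\Omega_k^{1/2}\Pi_k\Omega_k^{1/2}$ and $H=\sum_kH_k$, the centre forms, up to transmission error,
$$\hat z=H^{-1}\sum_kH_k\hat z_k,\qquad \hat\pi=H^{-1}\sum_kH_k\hat\pi_k,\qquad \hat\xi_*=\frac{\sum_k\omega_{kJ}\hat\xi_{k*}}{\sum_k\omega_{kJ}}.$$
It substitutes these in (1) and truncates the result at $\pm(1+\sup|\varphi|)$. If $H$ is singular, it returns zero.

Lemma A.2 shows that Step 2 is possible. The message contains at most $2L+1$ numbers. For the survival probability, $\xi_j=0$ and $\xi_*=1$ are known and $z_j$ determines $\pi_j$, so $L$ numbers suffice. We write $L^+=L$ in that case and $L^+=2L+1$ otherwise.

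### 2.4. Selection of the design

Put $\rho=e^{\ell/L}$ and $g_l=g(0)\rho^{-l}$. When locating cut points, read $g(\tau)$ as $g(\tau-)$.

*Design I.* Take $J=L$ and $g(t_l)=g_l$, and let $f_1,\dots,f_L$ be the coordinate vectors. There is no randomization. Each block reports a life table, and the centre averages each row over the blocks whose follow-up reaches the end of that row.

*Design II.* Fix an integer $N\ge1$, and put
$$b=\frac{\rho}{2\rho-1},\qquad Z=1+N(\rho^{1/N}-1).$$
Divide the $l$th interval of Design I into $N+1$ pieces, whose right endpoints satisfy
$$g(t)=g_l\{b+(1-b)\rho^{1-i/N}\},\qquad i=0,\dots,N.$$
Number all the pieces consecutively by $j=1,\dots,J$. For the piece $j$ with indices $(l,i)$, let $d_j=(1-b)g_l\rho^{1-i/N}/(\Gamma-1)$. Put $\nu_{J+1}=d_J$. For $\sigma\le J$, define
$$f_\sigma(j)=(\nu_{\sigma+1}/Z)^{1/2}\,a_j/d_j$$
if $j\le\sigma$ and the two pieces lie in the same interval of Design I, and $f_\sigma(j)=0$ otherwise. Each $f_\sigma$ represents a partial sum with geometrically increasing weights.

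## 3. THEORETICAL PROPERTIES

**Theorem 1.** *Under (A1)–(A4), for every integer $L\ge1$,*
$$\mathcal R_{\rm fix}(L)\ \ge\ e^{\ell/L}\ \ge\ \mathcal R_{\rm fix}(L^+).$$
*Design I attains the upper bound as $\eta\downarrow0$. For the survival probability,*
$$\mathcal R_{\rm fix}(L)=\Gamma^{1/L}.$$

With $L=1$, no fixed summary improves, in the worst case, on discarding all blocks with incomplete follow-up. Randomization changes this.

**Theorem 2.** *Under (A1)–(A4), for every integer $L\ge1$,*
$$\mathcal R_{\rm ran}(L)\ge\frac{\ell}{L},\qquad \mathcal R_{\rm ran}(L^+)\le1+\frac{\ell}{L}.$$
*Design II attains the upper bound as $\eta\downarrow0$ and $N\to\infty$. If $\Gamma\ge2$, then also*
$$\mathcal R_{\rm ran}(L)\ge1+\frac{\ell}{100L}.$$
*Both lower bounds hold for every $B$-bit protocol, with $L=2B$.*

For the survival probability and $\Gamma\ge2$, the excess ratio $\mathcal R_{\rm ran}(L)-1$ is therefore of exact order $(\log\Gamma)/L$. Table 1 evaluates the formulas.

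TABLE 1: Minimax variance ratios for the survival probability.

| | $L=1$ | $L=2$ | $L=4$ | $L=8$ |
|---|---|---|---|---|
| $\Gamma=10$, fixed (exact) | 10 | 3.16 | 1.78 | 1.33 |
| $\Gamma=10$, randomized (upper bound) | 3.30 | 2.15 | 1.58 | 1.29 |
| $\Gamma=100$, fixed (exact) | 100 | 10 | 3.16 | 1.78 |
| $\Gamma=100$, randomized (upper bound) | 5.61 | 3.30 | 2.15 | 1.58 |

The gap in Theorem 2 can be closed when $\Gamma$ is large. For $q>0$, let $y>0$ be the unique solution of
$$q=\frac1{2\pi}\int_0^{\pi/2}\min(\sec^2x,\,y)\,dx,\tag{3}$$
and define
$$\operatorname{eff}(q)=\exp\left\{\frac2\pi\int_0^{\pi/2}\log\min(1,\,y\cos^2x)\,dx\right\}.\tag{4}$$

**Theorem 3.** *Consider the survival probability under (A1)–(A4). If $\Gamma\to\infty$ and $L/\log\Gamma\to q\in(0,\infty)$, then*
$$\mathcal R_{\rm ran}(L)\to1/\operatorname{eff}(q).$$
*Here $\operatorname{eff}(q)=q$ for $q\le1/4$, and $1-\operatorname{eff}(q)\sim4/(\pi^2q)$ as $q\to\infty$.*

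The limit in $n$ is taken first, within the definition of $\mathcal R_{\rm ran}$. By Theorem 1, the corresponding efficiency of fixed summaries is $e^{-1/q}$. At $q=1/4$ the two efficiencies are $0.25$ and about $0.018$.

## 4. APPLICATION TO THE AFT MODEL

Let $T$ be a log failure time that is bounded below, shifted to be positive and top-coded at $\tau$. Suppose that $X$ is bounded and of fixed dimension, that $\Sigma=E(XX^\top)$ is nonsingular, and that
$$E\{X(T-X^\top\beta_0)\}=0.$$
This covers the AFT model for the top-coded time, which is a restricted mean regression in the sense of Tian et al. (2014).

Apply Algorithm 1, with common labels and a common vector $a$, to every entry of $XX^\top$ and $XT$. Transmission errors are needed only for the lower bounds, so we omit them here. Call the results $\hat\Sigma$ and $\hat u$, and put $\tilde\beta=\hat\Sigma^{-1}\hat u$. As in Su et al. (2023), use the adaptive LASSO of Zou (2006) in the quadratic form of Wang & Leng (2007):
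$$\hat\beta=\operatorname*{argmin}_\beta\Big\{(\beta-\tilde\beta)^\top\hat\Sigma(\beta-\tilde\beta)+\lambda_n\sum_j|\beta_j|/|\tilde\beta_j|\Big\}.$$
Let $\mathcal A$ be the support of $\beta_0$. For a vector $c$, put
$$\varphi_c=c^\top\Sigma_{\mathcal{AA}}^{-1}X_{\mathcal A}(T-X^\top\beta_0),$$
and let $V_c$ be the corresponding value of $V$. This is the asymptotic variance of the pooled weighted least squares estimator of $c^\top\beta_{0,\mathcal A}$ with known support.

**Theorem 4.** *Assume (A1), (A2), (A4) and the conditions of this section. Let $\sqrt n\lambda_n\to0$ and $n\lambda_n\to\infty$. For any design and any sequence of censoring configurations, the following hold.*

*(i) The support of $\hat\beta$ equals $\mathcal A$ with probability tending to one.*

*(ii) Given the labels, $\sqrt n\,c^\top(\hat\beta_{\mathcal A}-\beta_{0,\mathcal A})$ is asymptotically normal with mean zero and variance $\sigma_n^2=O_P(1)$.*

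*(iii) Suppose that $F=F_0$ and that the design is built from $\varphi_c$, for which $\nu(0,\tau)>0$. Then $\sigma_n^2/V_c\le\{1+O(\eta)\}e^{\ell/L}+o_P(1)$ for Design I, and $\sigma_n^2/V_c\le\{1+O(\eta)\}Z+o_P(1)$ for Design II.*

*If $\nu(0,\tau)>0$ for $\varphi_c$, the lower bounds of Theorems 1 and 2 also hold for the functional $c^\top\beta_{\mathcal A}(F)$, where $\beta_{\mathcal A}(F)$ is the least squares coefficient of $T$ on $X_{\mathcal A}$.*

No individual block has to identify $\beta_0$. With $p$ covariates the message contains $O(Lp^2)$ numbers, and we do not claim that this dependence on $p$ is optimal.

## 5. CONCLUDING REMARKS

Under unequal follow-up, the cost of one-round estimation is governed by $(\log\Gamma)/L$. The variance ratio is exponential in this quantity for fixed summaries and linear in it for randomized summaries. The randomized gain requires many blocks, because it comes from different blocks reporting different things.

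The constants are local, in that the design uses $F_0$. A wrong planning law affects the variance but not root-$n$ consistency (Lemma A.2). The label has a size that is bounded in $n$, but that size grows as the design is refined.

Three questions remain open. We have not found the exact randomized ratio at finite $\Gamma$. For general $\varphi$, the bounds differ by the passage from $L$ to $2L+1$ numbers. For $B$-bit protocols we have proved only lower bounds. Delayed entry, covariate-dependent censoring and block-specific failure distributions are outside the model.

## BIBLIOGRAPHY

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli* **6**, 1109–1120.

Barnes, L. P., Han, Y., & Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* **21**; arXiv:1902.02890.

Bitouzé, D., Laurent, B., & Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré B* **35**, 735–763.

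Chen, X. & Xie, M. (2014). A split-and-conquer approach for analysis of extraordinarily large data. *Statistica Sinica* **24**, 1655–1684.

Combescure, C., Foucher, Y., & Jackson, D. (2014). Meta-analysis of single-arm survival studies: a distribution-free approach for estimating summary survival curves with random effects. *Statistics in Medicine* **33**, 2521–2537.

El-Yaniv, R., Fiat, A., Karp, R. M., & Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica* **30**, 101–139.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics* **11**, 49–58.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Grenander, U. & Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Hanada, K. (2026). Functional meta-analysis of survival curves across reporting formats and time points. arXiv:2610.27601.

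Hung, E. K. H. & Yu, Y. (2025). Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. arXiv:2508.19640.

Lin, D. Y. & Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* **97**, 321–332.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* **20**, 333–354.

Risk, M., Shi, X., & Zhao, L. (2025). Distributed Kaplan–Meier analysis via the influence function with application to COVID-19 and COVID-19 vaccine adverse events. arXiv:2507.14351.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *Journal of Multivariate Analysis* **45**, 89–103.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scandinavian Journal of Statistics* **23**, 461–471.

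Su, W., Yin, G., Zhang, J., & Zhao, X. (2023). Divide-and-conquer for accelerated failure time model with massive time-to-event data. *The Canadian Journal of Statistics* **51**.

Tian, L., Zhao, L., & Wei, L. J. (2014). Predicting the restricted mean event time with the subject's baseline covariates in survival analysis. *Biostatistics* **15**, 222–233.

Wang, H. & Leng, C. (2007). Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association* **102**, 1039–1048.

Wang, Z., Li, S., Ong, M. E. H., & Liu, N. (2026). Communication-efficient distributed hazard difference estimation for heterogeneous multi-site survival data. arXiv:2601.14609.

Zhang, Y., Duchi, J. C., & Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* **14**, 3321–3363.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.

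## APPENDIX

Three lemmas reduce the theorems to statements about matrices. Write $e_j$ for the coordinate vectors, $D_i=\sum_{j\le i}e_je_j^\top$, $\gamma=1/\Gamma$ and $\nu_*=\nu\{\tau\}$. In Lemmas A.1 and A.2, constants may depend on the design, $\eta$, $\Gamma$, $\sup|\varphi|$ and a lower bound for $s$. Constants in terms written $O(\eta)$ do not depend on $\eta$.

**Lemma A.1.** *Suppose that $\bar G_k(t_j)\ge\eta$. Outside an event of probability $O(e^{-cm})$, the errors $\hat\xi_{kj}-\xi_j$ and $\hat\pi_{kj}-\pi_j$ equal the increments over $I_j$ of martingales whose jumps and predictable variations are $O(1/m)$. After multiplication by $m$, their predictable variations and covariation differ from nonrandom quantities by $o(1)$ in $L^1$. For the combination $S(t_{j-1})\{\hat\xi_{kj}+\mu(t_j)\hat\pi_{kj}\}$, that quantity is*
$$\int_{I_j}d\nu_F/\bar G_k .$$
*If $\bar G_k(\tau)\ge\eta$, the same holds for $s\hat\xi_{k*}$, with the quantity $\nu_F\{\tau\}/\bar G_k(\tau)$. The errors for different pieces and for $\xi_*$ are orthogonal. All statements are uniform in $G_k$, and in $F$ with $s$ bounded away from zero.*

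*Proof.* We use the martingale argument of Gill (1983). Let $R(t)$ count the non-pilot records with $Y\ge t$. Let $M(dt,dx)$ be the counting measure of their failures in $(0,\tau)$ minus its compensator $R(t)F(dt,dx)/S(t)$. Let $\hat S_j$ be the Kaplan–Meier curve restarted at $t_{j-1}$.

For constants $c_1,c_2$, let $\chi$ equal $c_1\varphi$ when $T\in I_j$ and $c_2$ when $T$ lies beyond $I_j$. Put $\mu_\chi(t)=E(\chi\mid T>t)$, and consider
$$\sum_{i:\ \delta_i=1,\ t_{j-1}<Y_i\le t}\frac{\hat S_j(Y_i-)}{R(Y_i)}\chi(Y_i,X_i)+\hat S_j(t)\mu_\chi(t),\qquad t\in I_j .$$
This process starts at $c_1\xi_j+c_2\pi_j$ and ends at $c_1\hat\xi_{kj}+c_2\hat\pi_{kj}$. At a failure it jumps by $\hat S_j(t-)\{\chi-\mu_\chi(t)\}/R(t)$. Its drift comes from
$$d\mu_\chi(t)=-\int_x\{\chi(t,x)-\mu_\chi(t)\}F(dt,dx)/S(t).$$
Hence, if $R(t_j)>0$,
$$c_1(\hat\xi_{kj}-\xi_j)+c_2(\hat\pi_{kj}-\pi_j)=\int_{I_j}\frac{\hat S_j(t-)}{R(t)}\{\chi(t,x)-\mu_\chi(t)\}\,M(dt,dx).$$

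Insert the predictable factor $I\{R(t)\ge m\eta s/2\}$ in the integrand. By Hoeffding's inequality, this changes the integral with probability $O(e^{-cm})$. The modified integral has jumps and predictable variation of order $1/m$.

Applying this to subintervals shows that $\hat S_j(t-)-S(t)/S(t_{j-1})\to0$ in $L^2$, uniformly in $t\in I_j$. The same is true of $R(t)/m-S(t)\bar G_k(t)$. Thus $m$ times the predictable variation is, up to $o(1)$ in $L^1$,
$$\int_{I_j}\frac{\{\chi(t,x)-\mu_\chi(t)\}^2}{S(t_{j-1})^2\,\bar G_k(t)}\,F(dt,dx).$$
For $c_1=S(t_{j-1})$ and $c_2=c_1\mu(t_j)$, we have $\chi-\mu_\chi=c_1(\varphi-\mu)$ on $I_j$, which gives the stated value.

Given the history before $\tau$, $\hat\xi_{k*}$ is a mean of $R(\tau)$ independent draws from the law of $\varphi$ given $T=\tau$. Insert the same indicator and reveal these draws one at a time. Since $\nu_F\{\tau\}=s\operatorname{Var}(\varphi\mid T=\tau)$, the claim for $\xi_*$ follows. Martingale increments over disjoint stages are orthogonal. ∎

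**Lemma A.2.** *For every design, Algorithm 1 defines an $L^+$-number protocol with the following properties.*

*(i) For every $F$ satisfying (A1), $E(\hat\theta-\theta)^2=O(1/n)$ uniformly under (A2). Given the labels, $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with mean zero. This remains true if $a$ is replaced by any vector with positive entries.*

*(ii) If $a=\sum_\sigma c_\sigma f_\sigma$ with $\sum_\sigma c_\sigma^2<\infty$, then*
$$r\le\{1+O(\eta)\}\sup_{\bar G}\frac{V'(\bar G)}{V(F_0,\bar G)},\qquad V'(\bar G)=\sum_\sigma\frac{c_\sigma^2}{\bar G(t_\sigma)}+\frac{\nu_*}{\bar G(\tau)}.$$

*Proof.* *Feasibility.* The weights $\omega_{k\sigma}$ are nonincreasing in $\sigma$. Put $A_i=\sum_{\sigma:\min(\sigma,J)\le i}f_\sigma f_\sigma^\top$. This matrix is supported on the first $i$ coordinates and is at most $I$, so $A_i\preceq D_i$. Summation by parts gives
$$B_k=\omega_{kJ}A_J+\sum_{i<J}(\omega_{ki}-\omega_{k,i+1})A_i\preceq\Omega_k .$$
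Also, $B_k(j,j)\le\omega_{kj}A(j,j)$, because $f_\sigma(j)=0$ for $\sigma<j$. Hence $0\preceq Q_k\preceq I$ and $\operatorname{tr}Q_k\le L$.

Lay the eigenvalues of $Q_k$ end to end as half-open intervals. Select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$ (Madow, 1949). At most $L$ are selected, and $E(H_k\mid\Omega_k)=B_k$. There are finitely many labels. In an uncensored block, the estimates are ratios of sample means, so they are asymptotically linear.

*The labels.* Bitouzé et al. (1999) proved that the Kaplan–Meier estimator $\hat F$ of a distribution function $F$, from $m_0$ observations censored by $G$, satisfies
$$\Pr\{\sqrt{m_0}\,\|(1-G)(\hat F-F)\|_\infty>x\}\le2.5\,e^{-2x^2+C_0x}$$
for an absolute constant $C_0$ and all $x>0$. Exchange the roles of $T$ and $C$, and use $S\ge s$ before $\tau$. With probability $1-o(1/n)$, all $\tilde G_k(t_j)$ are within $\eta$ of $\bar G_k(t_j)$. In that case
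$$\bar G_k(t_j)-3\eta\le\omega_{kj}\le\bar G_k(t_j),$$
and $\omega_{kj}>0$ implies $\bar G_k(t_j)\ge\eta$.

Given the pilots, the matrices $H_k$ are independent and bounded. By Hoeffding's inequality and (A4), with probability $1-o(1/n)$,
$$\Big\|K^{-1}\sum_k(H_k-B_k)\Big\|\le\eta\gamma\,\lambda_{\min}(A).$$
On these events,
$$K^{-1}H\succeq(1-4\eta\Gamma)\sum_\sigma\bar G(t_\sigma)f_\sigma f_\sigma^\top,\qquad K^{-1}\sum_k\omega_{kJ}\ge(1-4\eta\Gamma)\bar G(\tau).\tag{5}$$
Condition on pilots and selections for which they hold. Replace every block error that is used by its martingale version from Lemma A.1. The events discarded so far have probability $o(1/n)$ and $\hat\theta$ is bounded, so they contribute $o(1/n)$ to the risk.

*Linearization.* The vector $\Delta$ of errors in $(\hat z,\hat\pi,\hat\xi_*)$ is now a martingale with jumps and predictable variation $O(1/n)$, plus independent Gaussian noise with variance $O(1/n)$. The Burkholder–Rosenthal inequality gives $E\|\Delta\|^4=O(n^{-2})$.

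The function (1) is a polynomial, and its derivatives in $\xi_j$, $\pi_j$ and $\xi_*$ are $S(t_{j-1})$, $S(t_{j-1})\mu(t_j)$ and $s$. Together with the truncation, this shows that $\hat\theta-\theta$ equals its linear term plus $O(\|\Delta\|^2)$. The risk bound in (i) follows. Normality follows from Lemma A.1 and the martingale central limit theorem. The values of $a_j$ played no role in this argument.

*The variance.* For $F\in\mathcal N_\varepsilon$, the linear term is
$$a^\top(\hat z-z)+s(\hat\xi_*-\xi_*)+O(\varepsilon)\|\Delta\| .$$
By Lemma A.1, the coordinates of $\Omega_k^{1/2}(\hat z_k-z)$ are uncorrelated, with variances at most $\{1+O(\varepsilon)+o(1)\}/m$. After rescaling, transmission adds variance $\eta^2/m$ in each selected direction. Since $\Pi_k^2=\Pi_k$,
$$\operatorname{Cov}(\hat z)\preceq\{1+\eta^2+O(\varepsilon)+o(1)\}(mH)^{-1}.$$
For every $v$, the Cauchy–Schwarz inequality gives
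$$(a^\top v)^2\le\sum_\sigma\frac{c_\sigma^2}{\bar G(t_\sigma)}\ \sum_\sigma\bar G(t_\sigma)(f_\sigma^\top v)^2 .$$
Combining this with (5), we obtain
$$a^\top(H/K)^{-1}a\le(1-4\eta\Gamma)^{-1}\sum_\sigma c_\sigma^2/\bar G(t_\sigma).$$
The term in $\hat\xi_*$ is orthogonal to $\hat z$. By the same calculation, $n$ times its variance is at most $\nu_*/\bar G(\tau)+O(\eta)+O(\varepsilon)+o(1)$. Finally, $V(F_0,\bar G)\ge\nu(0,\tau]>0$ and $V(F,\bar G)=V(F_0,\bar G)+O(\varepsilon)$. This proves (ii). ∎

For the lower bounds, we include the point $\tau$ in the last piece. Thus $a_j^2=\nu(t_{j-1},t_j]>0$ for all $j$.

**Lemma A.3.** *Fix such a partition and an $L$-number protocol with $r<\infty$. There is a symmetric matrix $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le L$ such that*
$$(a^\top v)^2\le r\,g(t_i)\,v^\top\{(1-\gamma)D_i+\gamma P\}v\qquad(v\in\mathbb R^J,\ 0\le i<J).\tag{6}$$
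*If the protocol is fixed, $P$ has rank at most $L$. For a $B$-bit protocol, (6) holds with $0\preceq P\preceq I$ and $\operatorname{tr}P\le2B$.*

*Proof.* *A submodel.* Let $\mathcal F_t$ be the history of one uncensored subject up to time $t$. Under $F_0$, put
$$Z_j=E(\varphi\mid\mathcal F_{t_j})-E(\varphi\mid\mathcal F_{t_{j-1}}).$$
The martingale $E(\varphi\mid\mathcal F_t)$ has finite variation, and its only jump is $\varphi-\mu_0(T)$ at $T$. Hence the $Z_j$ are bounded, orthogonal martingale differences with $EZ_j^2=a_j^2$. For small $u\in\mathbb R^J$, define
$$\frac{dF_u}{dF_0}=\prod_{j=1}^J(1+u_jZ_j/a_j).$$
This is a probability density, and its restriction to $\mathcal F_{t_i}$ is the product of the first $i$ factors. At $u=0$, the scores $Z_j/a_j$ are orthonormal and $\nabla\theta(F_u)=a$. The scores and the gradient are bounded and continuous near zero.

In configuration $i$, let $\lceil K/\Gamma\rceil$ blocks be uncensored, and censor all other subjects at $t_i$. Then (A2) holds and $V\to g(t_i)$ as $n\to\infty$ and $u\to0$. Allow the centre to see the raw data of the censored blocks. Their information per subject tends to $D_i$.

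Give the coordinates of $u$ independent priors, each a fixed smooth density rescaled to $[-M/\sqrt n,M/\sqrt n]$. The prior information is $nc_0M^{-2}I$ for a constant $c_0$. Let $P_M$ be a subsequential limit of the prior mean of $m^{-1}$ times the information in the message of one uncensored block. It does not depend on $i$, and $0\preceq P_M\preceq I$.

The van Trees inequality (Gill & Levit, 1995) states that, for every $v$, the Bayes risk is at least
$$\frac{(E\,v^\top\nabla\theta)^2}{v^\top(E\,\mathcal I+\mathcal I_{\rm prior})v},$$
where $\mathcal I$ is the information in the observations. Information adds over blocks, and $F_u\in\mathcal N_\varepsilon$ eventually. Therefore
$$(a^\top v)^2\le r\,g(t_i)\,v^\top\{(1-\gamma)D_i+\gamma P_M+c_0M^{-2}I\}v .$$
Letting $M\to\infty$ along a subsequence gives (6). It remains to bound the trace and rank of $P_M$, since these bounds pass to the limit.

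*Messages of $L$ numbers.* The label carries information $O(m_0)=o(m)$ and is independent of the non-pilot records. Fix a label, with influence function $\psi$. The vectors $v$ for which $\sum_jv_jZ_j/a_j$ is uncorrelated with $\psi$ form a subspace of codimension at most $L$. Take $v$ in this subspace and any sequence $u$ in the support of the prior.

Let $U_m$ be the score of the non-pilot records in direction $v$, divided by $\sqrt m$, and let $W_m=\sqrt m(\mathbf t-\mathbf t_m^0)$. Since $m\|u\|^2\to0$, the laws of a block under $F_u$ and $F_0$ merge in total variation. Hence $(U_m,W_m)$ converges in law to a Gaussian pair with independent components. Moreover, $U_m$ is centred and has bounded fourth moments.

The centre observes $W_m+\mathsf N$, with $\mathsf N$ standard normal. If $|f|\le1$, the function $\bar f(w)=Ef(w+\mathsf N)$ is bounded by one and is 1-Lipschitz. An almost sure representation of the weak convergence therefore gives
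$$E\big|E(U_m\mid W_m+\mathsf N)\big|=\sup_{|f|\le1}E\{U_m\bar f(W_m)\}\to0 .$$
The fourth moment bound upgrades this to convergence in $L^2$. The score of a message is the conditional expectation of the score of the data. So the normalized information in direction $v$ tends to zero.

For each label, the limiting information is thus at most $I$ and vanishes on a subspace of codimension at most $L$. It is therefore bounded by an orthogonal projection of rank at most $L$. Averaging over labels gives $\operatorname{tr}P_M\le L$. For a fixed protocol the projection is common to all labels that occur, so the rank is at most $L$.

*Messages of $B$ bits.* This step follows the idea of Barnes et al. (2020). Let $U$ be the score vector of the block, divided by $\sqrt m$. For a message value with probability $p$, let $w$ be the conditional mean of $U$. The normalized information has trace $\sum p\|w\|^2$.

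Fix $p_0>0$. For $p\ge p_0$, the vector $w$ is bounded. Jensen's inequality and the boundedness of the individual scores give
$$p\,e^{\|w\|^2}\le Ee^{w^\top U}=e^{\|w\|^2/2+o(1)},$$
so $\|w\|^2\le2\log(1/p)+o(1)$. Values with $p<p_0$ contribute at most $2^B(p_0E\|U\|^4)^{1/2}$ in total. Let $m\to\infty$ and then $p_0\downarrow0$. The entropy of the message is at most $B\log2$, so $\operatorname{tr}P_M\le2B\log2\le2B$. ∎

In the next two proofs, the *geometric partition* into $J$ pieces has $g(t_i)=g(0)e^{-ih}$ for $i<J$, where $h=\ell/J$. For this partition,
$$(\Gamma-1)a_j^2\ge g(t_{j-1})(1-e^{-h}),\quad\text{with equality for }j<J.\tag{7}$$
We also put $v_i=D_ia+\Gamma(I-D_i)a$. Direct calculation gives
$$a^\top v_i=(1-\gamma)\|D_ia\|^2+\gamma\|v_i\|^2=g(t_i).\tag{8}$$

*Proof of Theorem 1.* *Lower bound.* Apply Lemma A.3 to a geometric partition. Let $\Pi$ be the orthogonal projection onto the range of $P$, so that $P\preceq\Pi$ and $\operatorname{rank}\Pi\le L$. Put $\mathcal W_i=\operatorname{span}(e_{i+1},\dots,e_J)$. By (6),
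$$w\in\mathcal W_i\ \text{ and }\ \Pi w=0\quad\Longrightarrow\quad a^\top w=0.\tag{9}$$
In particular, $\Pi e_J\ne0$. The $J$ nested spaces $\Pi\mathcal W_0\supset\dots\supset\Pi\mathcal W_{J-1}$ therefore have dimensions in $\{1,\dots,L\}$. So there are $i\le i'$ with $i'-i\ge J/L-1$ and $\Pi\mathcal W_i=\Pi\mathcal W_{i'}$.

Choose $w\in\mathcal W_{i'}$ with $\Pi w=\Gamma\,\Pi(I-D_i)a$, and put $v=D_ia+w$. Then $v-v_i$ lies in $\mathcal W_i$ and in the kernel of $\Pi$. By (8) and (9), $a^\top v=g(t_i)$. Also,
$$D_{i'}v=D_ia,\qquad v^\top Pv\le\|\Pi v_i\|^2\le\|v_i\|^2 .$$
Apply (6) with index $i'$, and use (8), to get $g(t_i)^2\le r\,g(t_{i'})\,g(t_i)$. Hence
$$r\ge e^{(i'-i)h}\ge e^{\ell/L-\ell/J}.$$
Let $J\to\infty$.

*Upper bound.* Design I satisfies (2). It is fixed, because only one label occurs in an uncensored block. Take $c_j=a_j$ in Lemma A.2, so that
$$V'=\sum_j\nu_j/\bar G(t_j)+\nu_*/\bar G(\tau).$$
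On $(0,\tau]$, the function $1/\bar G$ is left-continuous and nondecreasing, with values in $[1,\Gamma]$. It is therefore a mixture of the functions $t\mapsto1+(\Gamma-1)I(t>x)$ for $x\in[0,\tau]$. Both $V'$ and $V$ are linear in $1/\bar G$, so it suffices to compare them for these functions.

For $x\in[t_{j-1},t_j)$, we have $V'=g(t_{j-1})$ and
$$V=g(x)\ge g(t_j-)=e^{-\ell/L}g(t_{j-1}).$$
For $x=\tau$, we have $V'=V$. Thus $V'\le e^{\ell/L}V$ in all cases. ∎

*Proof of Theorem 2.* *Lower bounds.* Use a geometric partition. Taking $v=e_j$ and $i=j-1$ in (6), and using (7), gives
$$P_{jj}\ge\frac{\Gamma a_j^2}{r\,g(t_{j-1})}\ge\frac{1-e^{-h}}{r}.$$
Summing over $j$ gives $rL\ge J(1-e^{-\ell/J})$. Let $J\to\infty$ to obtain $r\ge\ell/L$.

Next take $v=v_i$ in (6). By (8),
$$v_i^\top(I-P)v_i\le\Gamma g(t_i)(1-1/r).$$
For $j<J$ we have $v_{j-1}-v_j=(\Gamma-1)a_je_j$. The triangle inequality for the seminorm defined by $I-P$, together with (7), yields
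$$(\Gamma-1)(1-e^{-h})(1-P_{jj})\le4\Gamma(1-1/r).$$
Take $J=2L+1$. Since $\operatorname{tr}P\le L$, some $j\le2L$ has $P_{jj}\le1/2$. For $\Gamma\ge2$, it follows that $1-1/r\ge(1-e^{-h})/16$.

If $\ell\le2L$, then $h\le1$ and $1-e^{-h}\ge h/2\ge\ell/(6L)$. This gives $r\ge1+\ell/(96L)$. If $\ell>2L$, then $r\ge\ell/L\ge1+\ell/(2L)$. Only the trace bound was used, so the argument covers $B$-bit protocols with $L=2B$.

*Upper bound.* Consider Design II. The identity $b+(1-b)\rho=b\rho$ shows that the first piece $j$ of the $l$th interval has mass
$$\nu_j=(1-b)\rho g_l/(\Gamma-1)=d_j .$$
Each later piece has mass $\nu_j=d_{j-1}-d_j=(\rho^{1/N}-1)d_j$. The last $d_j$ of an interval equals the mass of the first piece of the next interval, or $\nu_{J+1}$ for the last interval. Consequently, with sums restricted to one interval,
$$\sum_{\sigma\ge j}\nu_{\sigma+1}=d_j,\qquad \sum_j\nu_j/d_j=Z .$$

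It follows that $\sum_\sigma\|f_\sigma\|^2=1$ over each interval. Thus $A$ is block diagonal, with $L$ blocks of trace one, and $A\preceq I$. It is nonsingular because the $f_\sigma$ form a triangular system. This verifies (2). Moreover, $a=\sum_\sigma c_\sigma f_\sigma$ with $c_\sigma^2=Z\nu_{\sigma+1}$.

Since $1/\bar G$ is nondecreasing and at least one,
$$\sum_{\sigma\le J}\frac{c_\sigma^2}{\bar G(t_\sigma)}\le Z\left\{\int_{(0,\tau)}\frac{d\nu}{\bar G}-\nu_1+\frac{\nu_{J+1}}{\bar G(\tau)}\right\}.$$
Here
$$\nu_1=\frac{(1-b)\Gamma\,\nu(0,\tau]}{\Gamma-1},\qquad \nu_{J+1}=\frac{(1-b)\,\nu(0,\tau]}{\Gamma-1}+(1-b)\nu_* .$$
As $1/\bar G(\tau)\le\Gamma$, we obtain
$$V'\le Z\int_{(0,\tau)}\frac{d\nu}{\bar G}+\{Z(1-b)+1\}\frac{\nu_*}{\bar G(\tau)}.$$
Finally, $Z\ge1+\log\rho\ge2-1/\rho=1/b$, so $V'\le ZV$. As $N\to\infty$, $Z\to1+\log\rho=1+\ell/L$. Apply Lemma A.2. ∎

*Proof of Theorem 3.* Now $\nu_*=0$ and $\ell=\log\Gamma$. Fix $h>0$ and $y>0$, and put $\kappa=e^{-h/2}$. Let $\langle f\rangle$ denote the mean of $f$ over the unit circle. Let $\mathcal T(f)$ be the $J\times J$ Toeplitz matrix with symbol $f$. The map $\mathcal T$ preserves order, $\mathcal T(1)=I$, and $\operatorname{tr}\mathcal T(f)=J\langle f\rangle$. If $f=|\sum_i\alpha_iz^i|^2$ with real coefficients, then $\mathcal T(f)$ is the sum of $vv^\top$ over all shifts $v$ of the sequence $(\alpha_i)$, restricted to positions $1,\dots,J$.

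Define
$$\mathcal P(z)=\frac{1-\kappa^2}{|1-\kappa z|^2},\qquad \zeta=\frac4{y(1-\kappa^2)} .$$
Let $\Phi(z)=\sum_{i\ge0}\Phi_iz^i$ be the outer function with $\Phi(0)>0$ and
$$|\Phi|^2=\min(1,\mathcal P/\zeta)$$
on the circle. Its coefficients are real, and both $\Phi$ and $1/\Phi$ are bounded and analytic in the disc. By the Poisson formula,
$$\log\Phi(\kappa)^2=\langle\mathcal P\log|\Phi|^2\rangle .$$

Substitute $z=(w+\kappa)/(1+\kappa w)$. Then $\mathcal P(z)|dz|=|dw|$ and $\mathcal P(z)=|1+\kappa w|^2/(1-\kappa^2)$. Hence
$$\langle|\Phi|^2\rangle=(1-\kappa^2)\big\langle\min(|1+\kappa w|^{-2},\,y/4)\big\rangle,$$
$$\log\Phi(\kappa)^2=\big\langle\log\min(1,\,y|1+\kappa w|^2/4)\big\rangle .$$
For $w=e^{2ix}$, we have $|1+\kappa w|^2=(1-\kappa)^2+4\kappa\cos^2x$. Let $q(y)$ denote the right side of (3), which increases continuously from zero to infinity. Dominated convergence gives, as $h\downarrow0$,
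$$\langle|\Phi|^2\rangle/h\to q(y),\qquad \Phi(\kappa)^2\to\operatorname{eff}\{q(y)\}.\tag{10}$$

*Lower bound.* Take $J=\lfloor\ell/h\rfloor$ and $g(t_i)=g(0)\kappa^{2i}$ for $i<J$. For $j<J$,
$$a_j^2=g(0)\kappa^{2(j-1)}(1-\kappa^2)/(\Gamma-1).$$
Let $\Psi$ be a real polynomial of degree less than $N$. For $0\le i<J-N$, let $v^{(i)}$ have the coefficients of $\Psi$ in positions $i+1,\dots,i+N$ and zeros elsewhere. Then $D_iv^{(i)}=0$, and (6) gives
$$v^{(i)\top}Pv^{(i)}\ge(1-\kappa^2)\Psi(\kappa)^2/r .$$
Sum over $i$. Using $|\Psi|^2\le\zeta+(|\Psi|^2-\zeta)_+$, $\operatorname{tr}P\le L$ and $P\preceq I$, we obtain
$$\frac{(J-N)(1-\kappa^2)\Psi(\kappa)^2}{r}\le\operatorname{tr}\{P\,\mathcal T(|\Psi|^2)\}\le\zeta L+J\big\langle(|\Psi|^2-\zeta)_+\big\rangle .$$
This holds for every protocol. Divide by $J$ and let $\Gamma\to\infty$, so that $L/J\to qh$. Then
$$(1-\kappa^2)\Psi(\kappa)^2\,\limsup\frac1{\mathcal R_{\rm ran}(L)}\le\zeta qh+\big\langle(|\Psi|^2-\zeta)_+\big\rangle .$$
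By continuity, the inequality extends to all $\Psi$ with real, square-summable coefficients. Choose
$$\Psi(z)=\frac{(1-\kappa^2)^{1/2}}{(1-\kappa z)\Phi(z)} .$$
Then $|\Psi|^2=\max(\mathcal P,\zeta)$ and $(1-\kappa^2)\Psi(\kappa)^2=\Phi(\kappa)^{-2}$. Since $\langle\mathcal P\rangle=1$, we also have $\langle(\mathcal P-\zeta)_+\rangle=1-\zeta\langle|\Phi|^2\rangle$. Therefore
$$\limsup\frac1{\mathcal R_{\rm ran}(L)}\le\Phi(\kappa)^2\big[1+\zeta h\{q-\langle|\Phi|^2\rangle/h\}\big].$$
Take $y$ with $q(y)=q$ and let $h\downarrow0$. Since $\zeta h\to4/y$, (10) shows that the right side tends to $\operatorname{eff}(q)$.

*Upper bound.* Take $y$ with $q(y)<q$, and take $h$ so small that $\langle|\Phi|^2\rangle<qh$. Put $J=\lceil(\ell+\log\ell)/h\rceil$. Choose the pieces so that $\nu_j=\alpha^2\kappa^{2j}$ for $j\le J$, with $\alpha$ determined by the total mass. Extend $\nu_j$ to $j>J$ by the same formula. For large $\Gamma$,
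$$\sum_{j>J}\nu_j\le\frac{2\,\nu(0,\tau]}{\Gamma\ell}.$$

For $\sigma\ge1$, let $f_\sigma(j)=\Phi_{\sigma-j}$ if $j\le\min(\sigma,J)$, and zero otherwise. Then $A=\mathcal T(|\Phi|^2)$ is nonsingular and at most $I$. Its trace $J\langle|\Phi|^2\rangle$ is at most $L$ for large $\Gamma$. Thus (2) holds.

With $c_\sigma=\alpha\kappa^\sigma/\Phi(\kappa)$, we have $\sum_{\sigma\ge j}c_\sigma\Phi_{\sigma-j}=\alpha\kappa^j=a_j$. Using $\nu_\sigma=e^h\nu_{\sigma+1}$ and the monotonicity of $\bar G$,
$$V'=\frac{e^h}{\Phi(\kappa)^2}\sum_{\sigma\ge1}\frac{\nu_{\sigma+1}}{\bar G(t_\sigma)}\le\frac{e^h}{\Phi(\kappa)^2}\Big\{V+\Gamma\sum_{j>J}\nu_j\Big\}\le\frac{e^h(1+2/\ell)}{\Phi(\kappa)^2}\,V .$$
Lemma A.2 gives $\limsup\mathcal R_{\rm ran}(L)\le e^h/\Phi(\kappa)^2$. Let $h\downarrow0$ and then $q(y)\uparrow q$, and use (10).

*Special values.* For $y\le1$, (3) gives $q=y/4$. Since $\int_0^{\pi/2}\log\cos x\,dx=-(\pi/2)\log2$, (4) gives $\operatorname{eff}(q)=y/4=q$. As $y\to\infty$, splitting the integrals at $\cos x=y^{-1/2}$ gives $q\sim\sqrt y/\pi$ and $\log\operatorname{eff}(q)\sim-4/(\pi\sqrt y)$. ∎

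*Proof of Theorem 4.* With probability tending to one, the truncation in Step 4 is inactive. Given the labels, the estimator is then linear in $\varphi$. So $\hat W=\hat u-\hat\Sigma\beta_0$ is the estimator of $E\{X(T-X^\top\beta_0)\}=0$. By Lemma A.2, $\hat W$, $\hat\Sigma-\Sigma$ and $\tilde\beta-\beta_0$ are all $O_P(n^{-1/2})$. In particular, the objective is strictly convex with probability tending to one.

Define $\beta^\circ$ to be zero outside $\mathcal A$, with
$$\beta^\circ_{\mathcal A}=\beta_{0,\mathcal A}+\hat\Sigma_{\mathcal{AA}}^{-1}\Big\{\hat W_{\mathcal A}-\frac{\lambda_n}{2}\big(\operatorname{sgn}(\beta_{0j})/|\tilde\beta_j|\big)_{j\in\mathcal A}\Big\}.$$
Since $\sqrt n\lambda_n\to0$,
$$\beta^\circ_{\mathcal A}-\beta_{0,\mathcal A}=\Sigma_{\mathcal{AA}}^{-1}\hat W_{\mathcal A}+o_P(n^{-1/2}).$$
Its signs are therefore correct with probability tending to one, and it then satisfies the optimality conditions on $\mathcal A$.

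For $j\notin\mathcal A$, the derivative of the quadratic term at $\beta^\circ$ is $O_P(n^{-1/2})$, whereas
$$\sqrt n\,\lambda_n/|\tilde\beta_j|=n\lambda_n/|\sqrt n\tilde\beta_j|\to\infty$$
in probability. The remaining optimality conditions thus hold, and $\hat\beta=\beta^\circ$ with probability tending to one. This proves (i).

The leading term $c^\top\Sigma_{\mathcal{AA}}^{-1}\hat W_{\mathcal A}$ is the estimator of Algorithm 1 for $\varphi_c$. Part (ii) follows from Lemma A.2(i). Part (iii) follows from the conditional variance bound in the proof of Lemma A.2(ii), together with the bounds $V'\le e^{\ell/L}V$ and $V'\le ZV$ proved above.

Finally, the proof of Lemma A.3 uses the target only through its continuous gradient along the submodel. Build the submodel from $\varphi_c$. Differentiating the normal equations shows that the gradient of $c^\top\beta_{\mathcal A}(F_u)$ at zero has entries $E(\varphi_cZ_j)/a_j=a_j$. Hence (6) holds for this functional, and so do the lower bounds of Theorems 1 and 2. ∎
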